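# The Probability of Incorrect Selection of Top-Two Thompson Sampling in Gaussian Contextual Top-$m_c$ Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-two Thompson sampling is usually justified by the rate at which its posterior concentrates, but it is evaluated by its probability of incorrect selection (PICS) under a fixed budget $T$. We determine how this probability decays in contextual top-$m_c$ selection with unit-variance Gaussian outputs, a flat prior and a fixed initial sample size. Let $\Gamma^*$ be the optimal posterior rate. Let $g$ be the smallest gap between any two designs of the same context, whether or not they lie near the selection boundary. If $0<g\le1$, the PICS is $\exp\{-\Theta(T\min\{\Gamma^*,g^2\})\}$, with constants that do not depend on the numbers of designs and contexts. If $g=0$ and the target sets are unique, the PICS is $T^{-k+o(1)}$, where $k$ is the rank distance from the boundary to the nearest tie. Both results cover fixed coins and the information-directed coin. For the fair coin we find the exact exponent in two cases. With one context, three designs and $0<g<1/4$, it equals $g^2/16$, which is below the exponent of equal allocation. With several contexts, each having two designs at most 2 apart, it is the root of an explicit rational equation.

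## 1. Introduction.

In contextual ranking and selection, one simulation budget is shared among several contexts, and the best $m_c$ designs must be identified in every context $c$. Shi, Peng, and Zhang [16] extended the top-two Thompson sampling (TTTS) policy of Russo [14] to this problem and called the result TTTS-C. Their theory concerns the posterior probability of a wrong answer along a typical sample path. Their experiments report the PICS, which is the frequency of wrong answers over independent runs. The PICS is driven by atypical paths, so the posterior theory does not bound it. To our knowledge, it has not been shown that the PICS of TTTS decays exponentially, even with three designs.

We analyze the PICS of the unmodified policy for Gaussian outputs with a common known variance, normalized to one, and a flat prior. The analysis rests on one mechanism. A design with very misleading initial samples is ignored as long as some other comparison looks more doubtful. While it is ignored, the policy works on a different selection problem, whose boundary may fall between two designs that are irrelevant to the real one. If those two are close, they absorb the budget.

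We obtain three results.

1. *Order of the exponent.* If the closest gap satisfies $0<g\le 1$, the error exponent is $\min\{\Gamma^*,g^2\}$ up to constants that depend only on the coin (Theorem 1). With one context, it is of order $g^2$.
2. *Ties.* If the target sets are unique but two designs of a context have equal means, the PICS is $T^{-k+o(1)}$ for an explicit integer $k$ (Theorem 2). In the slippage configuration with at least three designs, it is $T^{-1+o(1)}$.
3. *Exact exponents for the fair coin.* We find the exponent for one context with three designs and $0<g<1/4$ (Theorem 3), and for several contexts with two designs each and gaps at most 2 (Theorem 4). With three designs, fair-coin TTTS has a smaller exponent than equal allocation on every instance with a unique target set.

### 1.1. Related work.

Posterior rates and fixed-confidence guarantees for top-two policies appear in [5, 14, 15, 16]. You et al. [19] introduced the information-directed coin. Qin and You [13] proved that TTTS with this coin attains the optimal posterior rate in Gaussian best-design selection with distinct means. Du, Ryzhov, and Gao [2] treat posterior rates in multi-parameter families.

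Glynn and Juneja [3] computed the PICS exponent of static allocations. With three or more designs, no adaptive policy matches the best static exponent on all instances [1, 4]. Wang, Tzeng, and Proutiere [17] develop large deviations bounds for adaptive policies and apply them to elimination methods. Jourdan, Degenne, and Kaufmann [6] prove fixed-budget bounds for a different top-two policy, which has a positive slack parameter.

Neglect of an underestimated design is a known cause of slow decay. Wu and Zhou [18] exhibit it for optimal computing budget allocation, and Komiyama [8] for the Bayes-optimal policy. The closest work is by Li and Wan [9]. For known variances, they show that every consistent policy tracking the rate-optimal allocation has exponent zero when two inferior means tie. They also show that *some* tracking policy has a positive exponent when all means differ. For TTTS-C, we prove positivity, identify the order of the exponent, and replace "exponent zero" by the exact polynomial order.

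With two designs per context, TTTS-C is a randomized relative of the thresholding policy of Locatelli, Gutzeit, and Carpentier [10]. Ouhamma et al. [11] showed that a version of that policy attains one quarter of the best static exponent. Our device of charging a step to its less-sampled candidate adapts the analysis of Kalyanakrishnan et al. [7]. The broader question of fixed-budget complexity is posed by Qin [12].

Sections 2 and 3 define the problem and the policy. Section 4 gives the general results, and Section 5 the exact exponents. Proofs are in the appendices.

## 2. Problem definition.

Each context $c$ in a finite set $\mathcal C$ has a finite set of designs $\mathcal D_c$ and an integer $1\le m_c<|\mathcal D_c|$. These sets are disjoint, and $D$ is the total number of designs. Every pair of designs considered below belongs to a single context. Designs are ranked within their context by decreasing mean, and $\mathcal P_c$ denotes the first $m_c$ of them. A pair *straddles* a set if exactly one of its members belongs to that set.

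### 2.1. Assumptions.

**Assumption 1.** Outputs of design $d$ are $N(\mu_d,1)$, and all outputs are independent. In every context, the means of ranks $m_c$ and $m_c+1$ differ. Each design receives a fixed number $n_0\ge1$ of initial samples, after which the policy allocates $T$ more.

Let $\Delta_d$ be the distance from $\mu_d$ to the nearest mean on the other side of its context's boundary. Define
$$
g=\min_c\min_{d\ne e\in\mathcal D_c}|\mu_d-\mu_e|,\qquad H=\sum_d\Delta_d^{-2},\qquad
\Gamma^*=\max_{\psi}\min_c\min_{d\in\mathcal P_c,\ e\in\mathcal D_c\setminus\mathcal P_c}\frac{(\mu_d-\mu_e)^2}{2(1/\psi_d+1/\psi_e)},
$$
where $\psi$ ranges over probability vectors on the designs. The number $\Gamma^*$ is the optimal posterior rate of [16], and it is also the best static PICS exponent. We have
$$
\frac1{4H}\le\Gamma^*\le\frac1{2H}.\tag{1}
$$
For the left inequality, take $\psi_d\propto\Delta_d^{-2}$. For the right one, note that an optimal $\psi$ satisfies $\Gamma^*\le\psi_d\Delta_d^2/2$ for every $d$.

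### 2.2. Bayesian framework.

The prior is flat on the real line, as in [13]. This differs from the compact parameter space of [16]. A *state* consists of the counts $N_d$ and sample means $x_d$. The posterior $\Pi$ makes the coordinates $\theta_d$ independent with laws $N(x_d,1/N_d)$. For a vector $Q=(Q_c)$ of sets, $\pi(Q)$ is the posterior probability that the top sets of $\theta$ equal $Q$. Put
$$
s_{de}=(1/N_d+1/N_e)^{-1},\qquad Z_{de}=(x_d-x_e)\sqrt{s_{de}}.
$$
Then $\Pi(\theta_d<\theta_e)=\bar\Phi(Z_{de})$, where $\bar\Phi$ is the standard normal tail. Let $\hat{\mathcal P}_c$ contain the $m_c$ largest sample means. The *level* of the state is
$$
r=\min_c\min_{d\in\hat{\mathcal P}_c,\ e\in\mathcal D_c\setminus\hat{\mathcal P}_c}Z_{de}\ \ge 0 .
$$

The final selection may be either $(\hat{\mathcal P}_c)$ or the maximizer of $\pi$, which is the rule in [16]. All results hold for both. Let $\mathrm{PICS}_T$ be the probability, under the fixed means $\mu$, that the selection is wrong in some context. Define
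$$
\underline E=\liminf_{T\to\infty}-\tfrac1T\log\mathrm{PICS}_T,\qquad \overline E=\limsup_{T\to\infty}-\tfrac1T\log\mathrm{PICS}_T .
$$
We write $E$ when the two agree.

## 3. Top-two Thompson sampling.

**Algorithm 1 (one step of TTTS-C [16]).**

1. Draw $\theta$ from $\Pi$, and let $Q$ be its top sets.
2. Draw from $\Pi$ repeatedly until a draw $\theta'$ has top sets $Q'\ne Q$.
3. Choose $c$ uniformly among the contexts with $Q_c\ne Q'_c$.
4. Choose one *candidate* uniformly from $Q_c\setminus Q'_c$ and another uniformly from $Q'_c\setminus Q_c$.
5. Toss a coin to decide which candidate is sampled.

For one context and $m_c=1$, this is the policy of [14].

**Assumption 2.** There is $\gamma_0\in(0,1/2]$ such that, whatever the history and the draws, a candidate $d$ facing a candidate $e$ is sampled with probability at least $\gamma_0\min\{1,N_e/N_d\}$.

This covers any fixed or tuned coin whose bias stays in $[\gamma_0,1-\gamma_0]$. It also covers, with $\gamma_0=1/2$, the information-directed coin, which samples $d$ with probability $N_e/(N_d+N_e)$. The *fair coin* samples each candidate with probability $1/2$. Assumptions 1 and 2 are in force throughout.

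Two lemmas contain what we need about the random draws.

**Lemma 1.** *Condition on the current state and the past.*

*(a) Every $Q$ satisfies $1-\pi(Q)\ge\bar\Phi(r)$. For any measurable set $F$, the probability that $\theta\in F$ or $\theta'\in F$ is at most $2\Pi(F)/\bar\Phi(r)$.*

*(b) Let $p$ be the posterior probability that design $d$ lies on the side of the boundary opposite to its side in $Q$. The probability that the first draw has top sets $Q$ and that $d$ is sampled is at least*
$$
\frac{\gamma_0}{D^2N_d}\cdot\frac{\pi(Q)\,p}{1-\pi(Q)} .
$$

Set $\omega=T^{1/3}$. Call a step *regular* if its candidates $d,e$ satisfy $|Z_{de}|\le r+\omega$ and, in case $r>\omega$, straddle $\hat{\mathcal P}_c$.

**Lemma 2.** *Given the past, a step is irregular with probability at most $3D^2e^{-\omega^2/2}$. The probability of more than $T^{2/3}$ irregular steps is $e^{-\Omega(T^{4/3})}$.*

Thus, even on exponentially rare paths, almost every step examines a pair that is nearly the most doubtful one.

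## 4. Asymptotics.

### 4.1. Order of the error exponent.

**Theorem 1.** *If $g>0$, then*
$$
\frac{\gamma_0}{420}\min\{1,\ g^2,\ \Gamma^*\}\ \le\ \underline E\ \le\ \overline E\ \le\ \min\{g^2/8,\ 8\Gamma^*\}.
$$

For $g\le1$, the two sides match up to a factor depending only on $\gamma_0$. The posterior rate therefore gives the right order of the error exponent exactly when $\Gamma^*=O(g^2)$. This holds, for example, if a fixed context is replicated sufficiently often.

**Corollary 1.** *With one context and $0<g\le1$, both exponents lie between $\gamma_0g^2/5880$ and $g^2/8$.*

*Proof.* The $i$th design on either side of the boundary has $\Delta_d\ge ig$. Hence $H\le\pi^2/(3g^2)$, and (1) gives $\Gamma^*\ge g^2/14$. ∎

The proof of the lower bound on $\underline E$ has two steps. First, a final error forces the level to have been at most about twice the total noise at all times. Second, we bound the number of steps possible at such levels. The difficulty is to avoid a factor $D$ from pairs far from the true boundary. A pair $k$ ranks away can straddle the empirical boundary at a high level only if $k$ other designs are badly misjudged or the pair itself is. Its samples can then be charged to the pair's own noise and the $k$th largest noise term, and these charges are summable.

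### 4.2. Tied designs.

If ranks $p$ and $p+1$ of context $c$ have equal means, call $|p-m_c|$ the *depth* of the tie. Assumption 1 makes every depth at least one.

**Theorem 2.** *Suppose $g=0$, and let $k$ be the smallest depth of a tie in any context. Then*
$$
\mathrm{PICS}_T=T^{-k+o(1)} .
$$

Together, Theorems 1 and 2 show that the PICS decays exponentially if and only if the means within each context are distinct.

The order $T^{-k}$ has a simple explanation. Misplacing $k$ designs moves the empirical boundary onto the tie, where the level grows more slowly than $\sqrt{\log T}$. A misplaced design then escapes sampling for $T$ steps if its posterior chance of returning is below $1/T$. This happens with probability about $1/T$ per design. The proof shows that no other route to an error has a larger polynomial order.

## 5. Exact exponents.

In this section the coin is fair.

### 5.1. Three designs.

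**Theorem 3.** *Consider one context with three designs and $g>0$. Then $\overline E\le g^2/16$. If $g<1/4$, then $E=g^2/16$.*

Equal allocation has exponent $\Delta^2/12$, where $\Delta\ge g$ is the gap at the boundary. So fair-coin TTTS attains at most three quarters of that exponent on every three-design instance. The case $g=0$ follows from Theorem 2.

The constant $1/16$ arises from two equal costs. Noise halves the apparent gap of the closest pair, at cost $g^2T/32$. Noise also keeps the third design out of contention, at the same cost. If that design is misplaced, the selection is already wrong. Otherwise it returns in the last few steps with almost no data, and a comparatively cheap fluctuation carries it across the boundary.

### 5.2. Two designs per context.

**Theorem 4.** *Suppose $|\mathcal C|\ge2$ and each context has two designs, with gap $\delta_c\in(0,2]$. Put $\Gamma_c=\delta_c^2/8$, and let $c_0$ be a context with the largest gap. Then $E$ exists and is the unique $\lambda\in(0,\min_c\Gamma_c)$ satisfying*
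$$
\sum_{c\ne c_0}\frac{\lambda}{\Gamma_c-\lambda}=1.\tag{2}
$$

**Corollary 2.** *In the setting of Theorem 4, let $h_c=1/\Gamma_c$, so that $1/\Gamma^*=\sum_ch_c$. Then*
$$
\frac1{\Gamma^*}\le\frac1E\le\frac1{\Gamma^*}+\max_ch_c-\min_ch_c .
$$
*Moreover, $E=\Gamma^*$ if and only if all gaps are equal.*

*Proof.* Equation (2) reads $\sum_{c\ne c_0}h_c/(1/E-h_c)=1$, and its left side decreases in $1/E$. At $1/E=\sum_ch_c$, every denominator is at most $\sum_{c\ne c_0}h_c$. Equality holds in all of them only if the $h_c$ coincide. At the stated upper bound, every denominator is at least that sum. ∎

Here the posterior rate is accurate within a factor of two. An error is most likely to occur in an easiest context, which is reversed at the start and then neglected.

## 6. Conclusion.

For Gaussian outputs with a common known variance, the PICS of TTTS-C depends on the closest pair anywhere in the ranking, a quantity that the posterior rate does not capture. We determined the order of the exponent for $0<g\le1$, the exact polynomial order under ties, and the exact fair-coin exponent in two families.

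For general instances, we have not found the exact constant or proved that $\underline E=\overline E$. Unknown variances and other output families are not covered. All statements concern large budgets, so they do not contradict the favorable finite-budget experiments in [16].

## Appendix A. Sampling probabilities and noise.

The instance is fixed, and asymptotic notation refers to $T\to\infty$. We use the bound $\bar\Phi(z')/\bar\Phi(z)\le e^{-(z'^2-z^2)/2}$ for $z'\ge z\ge0$.

We may also *reflect* a context, by negating its outputs and replacing $m_c$ with $|\mathcal D_c|-m_c$. This exchanges the two sides of the boundary and preserves the assumptions.

*Proof of Lemma 1.* Suppose $Q=(\hat{\mathcal P}_c)$. Reversing the pair that defines $r$ changes the top sets, so $1-\pi(Q)\ge\bar\Phi(r)$. Any other $Q$ requires an empirically ordered pair to be reversed, so $\pi(Q)\le1/2$.

Given the first draw, $\theta'$ has law $\Pi$ conditioned on an event of probability $1-\pi(Q)$. This proves (a). It also shows that $d$ changes sides with probability $p/(1-\pi(Q))$. In that case $d$ becomes a candidate with probability at least $D^{-2}$, and is then sampled with probability at least $\gamma_0/N_d$. This proves (b). ∎

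*Proof of Lemma 2.* The two draws order the candidates oppositely, so one of them reverses the empirical order. By Lemma 1(a), candidates with $|Z_{de}|>r+\omega$ appear with probability at most $2D^2e^{-\omega^2/2}$.

If $r>\omega$, the first draw has the empirical top sets except with probability $D^2e^{-\omega^2/2}$. When it does, the candidates straddle $\hat{\mathcal P}_c$. This proves the first claim.

For the second, a union bound over sets of $\lceil T^{2/3}\rceil$ steps gives $(3D^2Te^{-\omega^2/2})^{\lceil T^{2/3}\rceil}$. ∎

Generate the outputs of each design in advance. Let $u_d$ be the maximum of $\sqrt n\,|\bar Y_{d,n}-\mu_d|$ over $n\le T+n_0$, where $\bar Y_{d,n}$ averages the first $n$ outputs. Put $R^2=\sum_du_d^2$. By Cauchy–Schwarz, at all times
$$
\big|Z_{de}-(\mu_d-\mu_e)\sqrt{s_{de}}\big|\le\sqrt{u_d^2+u_e^2}.\tag{3}
$$

Choose $z_0$ with $\bar\Phi(z_0)=2^{-D}D^{-2}$, and consider the final statistics $Z_{ab}$ with $a\in\mathcal P_c$ and $b\notin\mathcal P_c$. If all of them exceed $z_0$, both selection rules are correct. If one is below $-z_0$, both are wrong, because the true top sets then have posterior probability below $2^{-D}$.

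**Lemma 3.** *(a) For each $\varepsilon\in(0,1)$, $\mathbb P(R^2\ge2y)\le C_\varepsilon(\log T)^De^{-(1-\varepsilon)y}$.*

*(b) If the selection is wrong, then $r\le2R+z_0$ at all times.*

*Proof.* (a) Split the sample sizes into geometric blocks with ratio $q>1$. Doob's inequality gives $\mathbb P(u_d^2\ge2y)\le C_q(\log T)e^{-y/q}$. Taking $q<1/(1-\varepsilon)$ yields $\mathbb Ee^{(1-\varepsilon)u_d^2/2}=O(\log T)$. Now use independence and Markov's inequality.

(b) Some $a\in\mathcal P_c$ and $b\notin\mathcal P_c$ end with $Z_{ab}\le z_0$. Since $s_{ab}$ never decreases, (3) gives $(\mu_a-\mu_b)\sqrt{s_{ab}}\le R+z_0$ at all times. Whenever $\hat{\mathcal P}_c=\mathcal P_c$, it follows that $r\le Z_{ab}\le2R+z_0$. At other times, some pair straddling $\hat{\mathcal P}_c$ is in the wrong order, and (3) gives $r\le R$. ∎

## Appendix B. Neglected designs.

We use the following change of measure. For another mean vector $\nu$, the log-likelihood ratio of the observations is
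$$
\log\frac{d\mathbb P_\nu}{d\mathbb P_\mu}=\sum_d\Big[\tfrac12N_d(\nu_d-\mu_d)^2+N_d(\nu_d-\mu_d)(x_d-\nu_d)\Big].
$$
Let $B$ be an event on which $\sum_dN_d(\nu_d-\mu_d)^2/2\le yT+o(T)$. Suppose also that $\sqrt{N_d}|x_d-\nu_d|\le T^{1/4}$ on $B$ for every $d$ with $\nu_d\ne\mu_d$. Then
$$
\mathbb P_\mu(B)\ge e^{-yT-o(T)}\,\mathbb P_\nu(B).\tag{4}
$$

Fix a mean vector $\nu$, a context $c$, a nonempty set $S\subset\mathcal D_c$ and a number $\rho$. Call a state *quiet* if:

- each $d\in S$ has only its initial samples, and $\sqrt{n_0}\,x_d\in[-\rho-1,-\rho]$;
- each design $e\notin S$ satisfies $\sqrt{N_e}|x_e-\nu_e|\le(\log T)^{1/4}$.

**Lemma 4.** *Suppose $|\mathcal D_c\setminus S|>m_c$. Fix $\delta>0$, and let $\rho=(1+\delta)(\rho'^2+2\log T)^{1/2}$, where $\rho'\ge0$ may depend on $T$. Assume that $r\le\rho'$ in every quiet state.*

*Then there is an event $A$, determined by the initial samples and a bounded number of initial steps, with*
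$$
\mathbb P_\nu(A)\ge\exp\{-(1+o(1))|S|\rho^2/2\}.
$$
*Given $A$, with probability tending to one, all states are quiet and no design of $S$ is a candidate after those initial steps.*

*If only $|\mathcal D_c\setminus S|\ge m_c$, the same holds with $\rho$ multiplied by $\sqrt2$.*

*Proof.* Choose an integer $M\ge n_0$ with $1+n_0/M<(1+\delta)^2$. Let $A$ require three things:

1. The initial means of $S$ lie in the prescribed interval.
2. The first steps bring each design of $\mathcal D_c\setminus S$ to $M$ samples, in a fixed order.
3. All outputs observed so far outside $S$ lie in $[-1,1]$.

During these steps, each design of $\mathcal D_c\setminus S$ has posterior probability bounded below on both sides of the boundary, uniformly in $T$. Indeed, there are more than $m_c$ such designs, all with bounded means and counts. By Lemma 1(b), each prescribed step has probability bounded below. This gives the bound on $\mathbb P_\nu(A)$.

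Given $A$, the noise condition outside $S$ holds throughout with probability tending to one, by the maximal inequality in the proof of Lemma 3(a).

In any later quiet state, $|x_e|=o(\rho)$ for $e\notin S$. Hence, for $d\in S$ and $e\in\mathcal D_c\setminus S$,
$$
Z_{ed}\ge(1-o(1))\,\rho\,(1+n_0/M)^{-1/2}.
$$
For some $\delta'>0$ and all large $T$, this implies $Z_{ed}^2\ge\rho'^2+2(1+\delta')\log T$.

A design of $S$ can be a candidate only if one of the two draws ranks it above some $e\in\mathcal D_c\setminus S$. By Lemma 1(a), this has probability at most $2D^2T^{-1-\delta'}$ per step. Sum over the $T$ steps.

For the last statement, omit the prescribed steps and use $N_e\ge n_0$. ∎

**Lemma 5.** *Suppose $\nu$ satisfies Assumption 1 and has a tie of depth $k$. For every $\delta>0$, the selection is wrong under $\nu$ on an event of probability at least $T^{-k(1+\delta)^2-o(1)}$. On this event, the final state is quiet, with a set $S$ containing neither tied design.*

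*Proof.* After reflection, the tie occupies ranks $m_c+k$ and $m_c+k+1$. Let $S$ contain ranks $1,\dots,k$.

In a quiet state, $S$ is empirically last. Among the remaining designs, the $m_c$th and $(m_c+1)$th true means coincide. So there are $d\in\hat{\mathcal P}_c$ and $e\notin\hat{\mathcal P}_c\cup S$ with $\nu_d\le\nu_e$. This gives $r\le\sqrt2(\log T)^{1/4}$.

Apply Lemma 4 with this value of $\rho'$. In the final quiet state, the comparison of rank 1 with rank $m_c+k+1$ has statistic below $-z_0$. ∎

## Appendix C. Proof of Theorem 1.

**Step 1: Lower bound on $\underline E$.** Call a step *useful* if it samples a candidate whose count is at most that of the other candidate. Each step is useful with conditional probability at least $\gamma_0$. So there are at least $\gamma_0T/2$ useful steps, except with probability $e^{-\gamma_0T/8}$.

Work on the event that this count is reached, the selection is wrong, $R^2\le T$, and at most $T^{2/3}$ steps are irregular.

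For a design $d$, consider the last useful regular step that samples it, if there is one. Let $e=e(d)$ be the other candidate and $r_d$ the level at that step. The number $U_d$ of useful regular steps that sample $d$ is at most the value of $N_d$ just before this one. Since $s_{de}\ge N_d/2$, regularity and (3) give
$$
U_d\le\frac{4(r_d^2+u_d^2+u_e^2)}{(\mu_d-\mu_e)^2}+o(T).\tag{5}
$$

If $d,e$ straddle $\mathcal P_c$, then $|\mu_d-\mu_e|\ge\Delta_d$, and $r_d^2\le4R^2+o(T)$ by Lemma 3(b).

Suppose instead that both lie outside $\mathcal P_c$ and $r_d>\omega$. By regularity, one of them, say $f$, belongs to $\hat{\mathcal P}_c$. If $f$ has rank $m_c+k$, then at least $k$ better designs lie outside $\hat{\mathcal P}_c$. For each such design $a$, (3) gives $r_d^2\le Z_{fa}^2\le u_f^2+u_a^2$. Therefore
$$
r_d^2\le v_f^2:=u_f^2+u_{(k)}^2,
$$
where $u_{(k)}$ is the $k$th largest of the $u$'s in that context.

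Define $v_f$ in the same way for a design of rank $m_c+1-k$. By reflection, every pair that does not straddle $\mathcal P_c$ satisfies $r_d^2\le\omega^2+v_d^2+v_e^2$. Each index $k$ occurs at most twice per context, so $\sum_fv_f^2\le3R^2$.

Put $b_f=u_f^2+v_f^2$, so that $\sum_fb_f\le4R^2$. Adjacent means are at least $g$ apart, which gives $\sum_{d\ne e}(\mu_d-\mu_e)^{-2}\le\pi^2/(3g^2)$ for each fixed $e$. Summing (5), we obtain
$$
\sum_dU_d\le16R^2H+4\sum_d\frac{b_d+b_{e(d)}}{(\mu_d-\mu_{e(d)})^2}+o(T)\le70R^2(H+g^{-2})+o(T).
$$

By (1), $H+g^{-2}\le1.5/\min\{\Gamma^*,g^2\}$. Hence
$$
R^2/2\ge\gamma_0T\min\{\Gamma^*,g^2\}/420-o(T).
$$
Lemmas 2 and 3(a) now give the lower bound.

**Step 2: $\overline E\le g^2/8$.** Take a closest pair.

If it does not straddle $\mathcal P_c$, let $\nu$ move both means to their midpoint. The target sets do not change. Apply (4) to the event of Lemma 5, with $y=g^2/8$.

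If it straddles $\mathcal P_c$, let $\nu$ reverse the pair symmetrically about its midpoint, leaving a small gap $\varepsilon$. By Step 1, the policy selects the target sets of $\nu$ with $\mathbb P_\nu$-probability tending to one. Apply (4) with $y=(g+\varepsilon)^2/8$, and let $\varepsilon\downarrow0$.

**Step 3: $\overline E\le2/H$.** With one context, this follows from Step 2 and $H\le\pi^2/(3g^2)$.

Otherwise, let $c$ be the context contributing least to $H$, and let $S$ contain only its best design. Take $\nu=\mu$ and consider a quiet state.

If another context has a wrong empirical set, then $r=O((\log T)^{1/4})$. If not, every design $d$ outside context $c$ satisfies $r\le\Delta_d\sqrt{N_d}+O((\log T)^{1/4})$. These designs contribute at least $H/2$, and their counts sum to at most $T+Dn_0$. In both cases,
$$
r\le\sqrt{2T/H}+o(\sqrt T).
$$
The last statement of Lemma 4 produces a wrong selection with probability at least $\exp\{-2(1+\delta)^2T/H-o(T)\}$. Let $\delta\downarrow0$. Finally, $2/H\le8\Gamma^*$ by (1). ∎

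## Appendix D. Proof of Theorem 2.

Lemma 5 gives $\mathrm{PICS}_T\ge T^{-k-o(1)}$. We prove the reverse bound.

Fix $\delta\in(0,1)$ and put $L=(\log T)^2$. Call a quantity *negligible* if it is $O(T^{-K})$ for every $K$. Write $w_d=\sqrt{N_d}|x_d-\mu_d|$. Call a state *good* if
$$
\sum_dw_d^2\le2k(1-\delta)\log T\qquad\text{and}\qquad r\le3\sqrt{2k\log T}.
$$
In a good state, $\bar\Phi(r)$ is bounded below by a fixed negative power of $T$.

By Lemma 3, a wrong selection implies that all states were good, except on an event of probability at most $T^{-k(1-\delta)+o(1)}$. It therefore suffices to prove the following.

**Claim.** *For large $T$, a step taken from a good state samples a design with count below $L$ with probability at least $T^{-1+\delta/2}$.*

Indeed, at most $D\lceil L\rceil$ steps can sample such a design. Given the claim, the probability that all states are good is at most
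$$
\mathbb P\big(\mathrm{Bin}(T,T^{-1+\delta/2})\le D\lceil L\rceil\big),
$$
which is negligible. Letting $\delta\downarrow0$ then proves the theorem.

*Proof of the claim.* If some candidate has count below $L$ with probability at least $1/3$, Assumption 2 proves the claim. Suppose this is not so.

Two designs with different means and counts at least $L$ have $|Z|\ge\kappa_1\log T$ for a constant $\kappa_1>0$. By Lemma 1(a), they are the candidates with negligible probability. Hence, with probability at least $1/2$, the candidates are tied and both have counts at least $L$.

Consequently, there are tied designs $i,j$ in a context $c$, with $N_i,N_j\ge L$, and a vector $Q$ with $i\in Q_c$, such that
$$
\frac{\pi(Q)\,\Pi(j\text{ is in the top set})}{1-\pi(Q)}\ge\frac1{2D^22^D}.\tag{6}
$$
Here $i$ and $j$ may be assumed to lie outside $\mathcal P_c$, by reflecting the context first if necessary. By Lemma 1(a), both factors in the numerator are at least a fixed negative power of $T$.

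At least $m_c+k-1$ designs of the context have means larger than $\mu_i$. At most $k-1$ designs have $w_d^2>2(1-\delta)\log T$. Since $Q_c$ contains $i$, it omits some design $a$ with
$$
\mu_a>\mu_i=\mu_j,\qquad w_a^2\le2(1-\delta)\log T .
$$
We must have $N_a<L$. Otherwise $\pi(Q)\le\Pi(\theta_i>\theta_a)$ would be negligible.

Let $F$ be the event that at most $m_c-1$ designs of the context other than $a$ have $\theta_d\ge\mu_a$. It occurs whenever $j$ is in the top set and $\theta_j<\mu_a$. Since $\Pi(\theta_j\ge\mu_a)$ is negligible,
$$
\Pi(F)\ge\tfrac12\Pi(j\text{ is in the top set}).
$$
The event $F$ is independent of $\theta_a$. Together with $\theta_a\ge\mu_a$, it puts $a$ in the top set. Thus
$$
\Pi(a\text{ is in the top set})\ge\tfrac12\bar\Phi(w_a)\,\Pi(j\text{ is in the top set}).
$$
By Lemma 1(b) and (6), design $a$ is sampled with probability at least a constant times $\bar\Phi(w_a)/L$. This is at least $T^{-1+\delta-o(1)}$. ∎

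## Appendix E. Proof of Theorem 3.

By reflection, assume $m_c=1$ and $\mu_1>\mu_2>\mu_3$.

### E.1. Upper bound on $\overline E$.

Let $p,q$ be the closest pair and $d$ the remaining design. Let $\nu$ move $\mu_p$ and $\mu_q$ toward each other by $g/4$ each. The cost in (4) is $y=g^2/32$.

Apply Lemma 4 with $S=\{d\}$ and $\rho'=g\sqrt T/4+\omega$. Its hypothesis holds because $r\le|Z_{pq}|\le\rho'$ in quiet states. The event $A$ has probability at least $\exp\{-(1+\delta)^2g^2T/32-o(T)\}$.

If $d=1$, the final quiet state gives a wrong selection. Letting $\delta\downarrow0$ finishes this case.

Suppose $d=3$, and fix an integer $L$. Given $A$, with probability tending to one, the state at time $T-L$ is quiet and the fair coin has given $N_1,N_2=T/2+o(T)$. Then $Z_{12}=(1+o(1))\rho'$.

Require each of the last $L$ steps to sample design 3 and to return an output in $[y_0,y_0+1]$, where $y_0=2\sqrt{n_0}\rho/L$. These outputs have probability $\exp\{-2n_0\rho^2/L-o(T)\}$. They make the final $Z_{13}$ tend to $-\infty$.

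It remains to bound the probability of these $L$ sampling decisions. At each step, the first draw selects the empirical leader with probability at least $1/8$. If that leader is design 3, it is then sampled with probability $1/2$.

Otherwise the leader is design 1. Put $\zeta=(x_1-x_3)\sqrt{N_3}$. The sum of the outputs of design 3 stays within $\sqrt{n_0}\rho+O(1)$ of zero, so $\zeta\le\rho+O(1)$. Also $Z_{13}=\zeta(1-O(1/T))$. Since $r=\min\{Z_{12},Z_{13}\}$,
$$
\zeta^2-r^2\le\rho^2-\rho'^2+o(T).
$$
Design 3 is best with posterior probability at least $\bar\Phi(\zeta)/4$, and $1-\pi(\{1\})\le2\bar\Phi(r)$. By Lemma 1(b), design 3 is sampled with probability at least $\exp\{-(\rho^2-\rho'^2)/2-o(T)\}$.

Collecting these costs and applying (4) gives
$$
\overline E\le\frac{g^2}{32}\Big[1+(1+\delta)^2\Big(1+\frac{4n_0}L\Big)+L\big((1+\delta)^2-1\big)\Big].
$$
Let $\delta\downarrow0$ and then $L\to\infty$.

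### E.2. Lower bound on $\underline E$.

**Step 1: Noise variables.** Let $\boldsymbol\xi$ be the vector of all centered outputs. For count vectors $N'\le N$, consider the span of the indicators of the first $N'_i$ and the first $N_i$ outputs of each design $i$. This subspace has dimension at most six.

Let $W$ be the largest squared norm of the projection of $\boldsymbol\xi$ onto any such subspace, with counts at most $T+n_0$. For a vector $\mathbf w$ in one of these subspaces,
$$
W\ge2\langle\boldsymbol\xi,\mathbf w\rangle-|\mathbf w|^2.\tag{7}
$$

Give each pair of designs its own sequence of fair coins, used only at regular steps. If $B_l$ counts the heads among the first $l$ coins, that pair's *imbalance* is $\max_{1\le l\le T}2(B_l-l/2)^2/l$. Let $\kappa$ be the sum of the three imbalances.

Chi-square tails, Hoeffding's inequality and independence show that $\mathbb Ee^{(1-\varepsilon)(W/2+\kappa)}$ is polynomially bounded in $T$ for every $\varepsilon\in(0,1)$. By Lemma 2, it therefore suffices to show that a wrong selection with at most $T^{2/3}$ irregular steps implies
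$$
W/2+\kappa\ge g^2T/16-o(T).\tag{8}
$$
We may assume $\kappa<g^2T/16$.

**Step 2: Choice of a pair.** Some $j\in\{2,3\}$ ends with $Z_{1j}\le z_0$. Let $\ell$ be the third design.

Write $\{1,j\}=\{y,d\}$, labeled so that $\{y,\ell\}$ is the candidate pair in at least as many regular steps as $\{d,\ell\}$. Let $n,n_1,n_2$ count the regular steps of the pairs $\{y,\ell\}$, $\{d,\ell\}$, $\{d,y\}$, respectively. Then $n\ge n_1$ and $n+n_1+n_2\ge T-T^{2/3}$.

Write $\{y,\ell\}=\{p,q\}$ with $\mu_p>\mu_q$. Primes refer to the state just before this pair's last regular step, and unprimed quantities to the final state. Put
$$
s=s_{dy},\qquad s'=s'_{pq},\qquad\tau=s/N_y=N_d/(N_d+N_y).
$$
If $n=0$, put $s'=0$. We show that
$$
W\ge g^2\Big[s+\tfrac12s'(1-\tau)^2\Big]-o(T).\tag{9}
$$

**Step 3: Proof of (9).** Let $\mathbf a_{ik}$ be the vector with $\langle\boldsymbol\xi,\mathbf a_{ik}\rangle=(x_i-x_k)-(\mu_i-\mu_k)$. Define $\mathbf a'_{ik}$ likewise for the earlier state. The averaging vectors of a design $i$ at the two times have inner product $1/N_i$.

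Define the unit vectors $\mathbf h=-\sqrt s\,\mathbf a_{1j}$ and $\mathbf e=-\sqrt{s'}\,\mathbf a'_{pq}$. Then
$$
\langle\boldsymbol\xi,\mathbf h\rangle\ge(\mu_1-\mu_j)\sqrt s-z_0,\qquad
\langle\boldsymbol\xi,\mathbf e\rangle\ge g\sqrt{s'}-Z'_{pq},\qquad
\langle\mathbf e,\mathbf h\rangle\le\frac{\sqrt{s's}}{N_y}.
$$
If $n=0$, the first inequality and (7) already give (9). Otherwise, we construct a vector $\mathbf f$ in the same subspace with
$$
|\mathbf f|\le1,\qquad\langle\mathbf e,\mathbf f\rangle\le0,\qquad
\langle\boldsymbol\xi,\mathbf f\rangle\ge Z'_{pq}-2\omega-z_0+g\sqrt s\,\langle\mathbf f,\mathbf h\rangle.\tag{10}
$$

If $Z'_{pq}\le2\omega$, take $\mathbf f=0$. If not, regularity makes $p$ the empirical leader and gives $Z'_{pd}\ge Z'_{pq}-\omega$. The unit vector $\mathbf f_0=\sqrt{s'_{pd}}\,\mathbf a'_{pd}$ satisfies
$$
\langle\boldsymbol\xi,\mathbf f_0\rangle=Z'_{pd}-(\mu_p-\mu_d)\sqrt{s'_{pd}},\qquad
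\langle\mathbf e,\mathbf f_0\rangle=-\sqrt{s's'_{pd}}\big/N'_p .
$$

*Case $d=1$.* Take $\mathbf f=\mathbf f_0$. We have $\mu_d-\mu_p\ge g$ and
$$
\sqrt s\,\langle\mathbf f_0,\mathbf h\rangle=s\sqrt{s'_{pd}}\Big(\frac1{N_1}+\frac{\mathbf 1\{p=j\}}{N_j}\Big)\le\sqrt{s'_{pd}}.
$$
Hence (10) holds.

*Case $d\ne1$.* Here $p=y=1$ and $d=j$. Put $\varrho=(s'_{pd}/s)^{1/2}\le1$, so that $\langle\mathbf f_0,\mathbf h\rangle=-\varrho$. Take $\mathbf f=\mathbf f_0+\varrho\mathbf h$. Then $\mathbf f\perp\mathbf h$, $|\mathbf f|\le1$, and $\langle\boldsymbol\xi,\mathbf f\rangle\ge Z'_{pd}-z_0$. Finally,
$$
\langle\mathbf e,\mathbf f\rangle=\sqrt{s's'_{pd}}\,(1/N_p-1/N'_p)\le0 .
$$
Again (10) holds.

Apply (7) with $\mathbf w=\alpha(\mathbf e+\mathbf f)+g\sqrt s\,\mathbf h$ and $\alpha=g\sqrt{s'}(1-\tau)/2$. The terms involving $\langle\mathbf f,\mathbf h\rangle$ cancel, and $|\mathbf e+\mathbf f|^2\le2$. This gives
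$$
W\ge g^2s+2\alpha g\sqrt{s'}(1-\tau)-2\alpha^2-o(T),
$$
which is (9).

**Step 4: Counting.** Put $\sigma=n_1+n_2$. By the definition of $\kappa$,
$$
N_y\ge\frac{n+n_2}2-\sqrt{\frac{\kappa(n+n_2)}2},\qquad
N_d\ge\frac\sigma2-\sqrt{\frac{\kappa\sigma}2}\ge\frac{7\sigma}{16}-2\kappa,\qquad
s'\ge\frac n4-\frac\kappa2-1 .
$$
We have $n+n_2\ge(T-T^{2/3})/2$, $\kappa<g^2T/16$ and $g<1/4$. So $\kappa\le(n+n_2)/128$ for large $T$, and therefore
$$
N_y\ge\tfrac7{16}(n+n_2)\ge\tfrac7{16}\max\{n,\sigma\}.
$$

Using $n\le16N_y/7$ and $s=\tau N_y$, we find
$$
s+\tfrac12s'(1-\tau)^2\ge\frac n8+s-\frac n8\tau(2-\tau)-\frac\kappa4-1\ge\frac n8+\frac{s(3+2\tau)}7-\frac\kappa4-1 .
$$

If $N_d\le N_y$, then $\tau\le1/2$ and $s(3+2\tau)=N_d(1-\tau)(3+2\tau)\ge2N_d$. If $N_d\ge N_y$, then $s\ge N_y/2$ and $\tau\ge1/2$, so $s(3+2\tau)\ge2N_y$. In both cases,
$$
\frac{s(3+2\tau)}7\ge\frac\sigma8-\frac{4\kappa}7 .
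$$
The bracket in (9) is thus at least $(n+\sigma)/8-\kappa-1$, and (8) follows. ∎

## Appendix F. Proof of Theorem 4.

The left side of (2) increases from zero to infinity on the stated interval, so $\lambda$ is well defined.

At each visit to a context, a fair coin chooses between its two designs. We can therefore generate in advance the statistic $Z_c(l)$ after $l$ visits, oriented so that the better design comes first. These processes are independent across contexts.

**Step 1: Bounds within a context.** Suppose $b$ of the first $l$ visits sample the better design. Put $V=(b-l/2)^2/l$, with $V=0$ if $l=0$. This value of $b$ has probability at most $e^{-2V}$. The corresponding $s$ satisfies $s\ge l/4-V$. Since $\delta_c\le2$,
$$
\delta_c^2s/2\ge\Gamma_cl-2V.\tag{11}
$$

Given the coins, $Z_c(l)$ is $N(\delta_c\sqrt s,1)$. For $\vartheta\in(0,1)$ and $A,z\ge0$, we have
$$
(\sqrt A-\sqrt z)_+^2\ge\vartheta A-z\vartheta/(1-\vartheta).
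$$
Take $A=\delta_c^2s/2$ and $\vartheta=\lambda/\Gamma_c$. Using (11) and summing over $b$ gives
$$
\mathbb P\big(|Z_c(l)|\le\sqrt{2z}\big)\le(l+1)\exp\Big\{-\lambda l+\frac{z\lambda}{\Gamma_c-\lambda}\Big\}.\tag{12}
$$

Next let $l'\le l$. Given the coins, the change in the difference of sample means between visits $l'$ and $l$ is centered and independent of the difference at visit $l$. The joint density of $(Z_c(l'),Z_c(l))$, relative to its density at gap zero, is therefore $\exp\{\delta_c\sqrt s\,Z_c(l)-\delta_c^2s/2\}$. At gap zero, $Z_c(l')$ is standard normal. Together with (11), this yields
$$
\mathbb P\big(|Z_c(l')|\ge\sqrt{2z},\ Z_c(l)\le z_0\big)\le\exp\{-z-\lambda l+O(\sqrt T)\}.\tag{13}
$$

**Step 2: $\underline E\ge\lambda$.** Suppose context $c$ is selected wrongly after $l_c$ visits, and at most $T^{2/3}$ steps are irregular. Let $z$ be the integer part of the largest value of $r^2/2$ during the run. Then the event in (13) occurs for $l=l_c$ and some $l'$. The case $z\ge\lambda T$ has probability at most $e^{-\lambda T+o(T)}$, so assume $z<\lambda T$.

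For $j\ne c$, let $l_j$ count the visits to context $j$ before its last regular visit. Then
$$
|Z_j(l_j)|\le\sqrt{2(z+1)}+\omega .
$$
If context $j$ has no regular visit, put $l_j=0$ and impose no condition. The right side of (12) is then at least one.

We have $\sum_jl_j\ge T-o(T)$, where the sum includes $c$. By independence, each choice of $c$, $z$, $l'$ and $(l_j)$ has probability at most
$$
\exp\Big\{-\lambda T-z+z\sum_{j\ne c}\frac{\lambda}{\Gamma_j-\lambda}+o(T)\Big\}.
$$
The sum is largest for $c=c_0$, where it equals one. There are only polynomially many choices, so $\underline E\ge\lambda$.

**Step 3: $\overline E\le\lambda$.** For $j\ne c_0$, let $\nu$ shrink the gap symmetrically by the factor $t_j=1-\lambda/\Gamma_j$. Define $z$ by
$$
1/z=\sum_{j\ne c_0}1/(t_j^2\Gamma_j),
$$
and put $\rho=(1+\delta)\sqrt{2zT}$.

Condition on the initial mean of the better design of $c_0$ being at most $-\rho/\sqrt{2n_0}$, and that of the other design being at least $\rho/\sqrt{2n_0}$. This event has probability $e^{-\rho^2/2-o(T)}$, and it gives $Z_{c_0}(0)\le-\rho$.

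With conditional $\mathbb P_\nu$-probability tending to one, every step is regular and the noise condition in (4) holds. In addition, uniformly over $l\le T$ and $j\ne c_0$,
$$
|Z_j(l)|=\sqrt{2t_j^2\Gamma_jl}+o(\sqrt T).
$$
Since the visits sum to at most $T$, the level never exceeds $\sqrt{2zT}+o(\sqrt T)$. By regularity, context $c_0$ is never visited, so it is selected wrongly. Also, context $j$ is visited at most $zT/(t_j^2\Gamma_j)+o(T)$ times.

Each visit to context $j$ costs $(1-t_j)^2\Gamma_j$ in (4). Letting $\delta\downarrow0$ gives
$$
\overline E\le z\Big[1+\sum_{j\ne c_0}\frac{\lambda^2}{(\Gamma_j-\lambda)^2}\Big].
$$
By (2),
$$
\frac1z=\sum_{j\ne c_0}\frac{\Gamma_j}{(\Gamma_j-\lambda)^2}=\frac1\lambda\Big[1+\sum_{j\ne c_0}\frac{\lambda^2}{(\Gamma_j-\lambda)^2}\Big].
$$
Hence $\overline E\le\lambda$. ∎
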